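\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Rset}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\sD}{\mathscr D}
\newcommand{\sF}{\mathscr F}
\newcommand{\sH}{\mathscr H}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\R}{\mathfrak R}
\newcommand{\bsigma}{{\boldsymbol\sigma}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\h}{\widehat}
\newcommand{\maxdiam}{\Delta_{\max}}

\title{Hypothesis Set Stability and Almost Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the generalization theorem of Foster,
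  Greenberg, Kale, Luo, Mohri and Sridharan for stable data-dependent
  hypothesis sets, covering its three bounds with their original
  constants. The two harder bounds follow from one stronger
  inequality. To prove it, we replace the hypothesis set by the
  \emph{upper envelope} of its losses, and we write an exponential
  moment as the squared norm of one row of a matrix with \emph{almost
  orthogonal} columns. The argument needs no differential privacy, no
  recursive splitting of the sample and no earlier stability bound. It
  also gives a one-page proof of the optimal rate for uniformly stable
  algorithms.
\end{abstract}

\section{Introduction}

Many learning procedures use their sample twice: once to narrow down a
set of candidate predictors, and again to pick one of them.
\citet{Foster2019} showed that such procedures generalize when the
candidate set changes little under the replacement of one sample
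point, provided that its complexity or its diameter is small. Their
main result, Theorem~2 of their paper, bounds the generalization gap
uniformly over the candidate set by the least of three quantities.

In that paper, each of the three has its own proof. The first uses
McDiarmid's inequality and symmetrization. The second runs the
exponential mechanism of differential privacy on many independent
samples. The third invokes the theorem of \citet{FeldmanVondrak2019},
where most of the difficulty lies. Here, we prove the whole result
from textbook facts: the inequalities of Jensen, Markov and McDiarmid,
and the bound on the eigenvalues of a matrix by its largest absolute
row sum.

\subsection{Contributions of this paper.}

{\bf 1. Exponential moments via almost orthogonality.}
After symmetrization, the difficulty in a stability bound is to
control $\E_\bsigma[e^{\bsigma \cdot u(\bsigma)}]$, where the
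coefficients $u(\bsigma)$ depend weakly on the random signs $\bsigma$.
We observe that this expectation equals the squared norm of the first
row of an explicit matrix, whose Gram matrix has a product formula. A
geometric series then bounds it (Section~\ref{sec:general}).

\noindent{\bf 2. One learning bound in place of two.}
The pointwise supremum of the losses over a stable hypothesis set is a
single stable function. This gives a bound on the generalization gap
of the form
\[
\text{empirical diameter} + 4\beta\log\tfrac4\delta
+ \sqrt{\tfrac2m\log\tfrac4\delta},
\]
where $\beta$ is the stability parameter, $m$ the sample size and
$\delta$ the failure probability. The second and third bounds of
\citet{Foster2019} each follow from it in a few lines
(Section~\ref{sec:hss}). For their first bound, which already had an
elementary proof, we keep their argument and use the envelope to
shorten one step.

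\subsection{Related work on stability bounds.}

Exponential tail bounds for uniformly stable algorithms were given by
\citet{BousquetElisseeff2002} and improved by
\citet{FeldmanVondrak2018,FeldmanVondrak2019}.
\citet{BousquetKlochkovZhivotovskiy2020} found a shorter proof of a
stronger bound, using nested partitions of the sample and the
Marcinkiewicz--Zygmund inequality. Their stability term has order
$\beta\log(m)\log(1/\delta)$. As they point out, it recovers the bound
of \citet{FeldmanVondrak2018} only up to a factor $\sqrt{\log m}$, so
it does not replace the privacy argument.

The work closest to ours is that of \citet{NguyenCungNguyen2026a}, who
removed the factor $\log m$. They reduce the problem to sums of doubly
centered functions. On the discrete cube, they bound the expectation
of a product (their Lemma~3) through the second factorial moment of
the number of fixed points of a random map. They pass from the product
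to an exponential moment by controlling a square function with the
Poincar\'e and McDiarmid inequalities. Finally, they transfer the
result to general distributions by a two-copy argument, which creates
a centering defect that needs a further estimate. A second proof
\citep{NguyenCungNguyen2026b} uses the Hoeffding decomposition, a
weak-type inequality and Marcinkiewicz interpolation.

Two ingredients of our proof are already in
\citet{NguyenCungNguyen2026a}: the passage to the cube, and the
observation that interactions of size $(ck/m)^k$ between sign vectors
at distance $k$ have a bounded sum. Our Gram matrix can be viewed as a
linear-algebraic counterpart of their second moment. It yields the
exponential moment itself and requires no centering, so the random
map, the square function, the centering defect and the conversions
between moments and tails all disappear. The moment inequalities of
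these three papers apply more widely, for example to unbounded
summands, and we do not reprove them in that generality. Bounding a
sum of squared inner products by the row sums of a Gram matrix is a
classical device from the large sieve \citep{Bombieri1971}.

\section{Definitions and Properties}
\label{sec:definitions}

Let $\sD$ be a distribution over a set $\sZ$, and let
$L(h,z) \in [0,1]$ be the loss of a hypothesis $h$ at $z \in \sZ$. For
a function $g\colon \sZ \to [0,1]$ and a sample $S = (z_1,\ldots,z_m)$,
we write
\[
R(g) = \E_{z\sim\sD}[g(z)], \qquad
\h R_S(g) = \frac1m\sum_{i=1}^m g(z_i),
\]
and we write $R(h)$ and $\h R_S(h)$ when $g = L(h,\cdot)$. A family
$\cH = (\sH_S)_{S\in\sZ^m}$ assigns a non-empty hypothesis set to each
sample. The quantity to be bounded is
\[
\Psi(S) = \sup_{h\in\sH_S}\big[R(h) - \h R_S(h)\big],
\]
which is at most $1$. Logarithms are natural and, as usual, the
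functions and suprema that we integrate are assumed measurable. Two
samples are \emph{neighbors} if they differ in at most one position.
The next three definitions are those of \citet{Foster2019}.

\begin{definition}[Stability]
  The family $\cH$ is \emph{$\beta$-stable} if, whenever $S$ and $S'$
  are neighbors, each $h\in\sH_S$ has a counterpart $h'\in\sH_{S'}$
  with $|L(h,z) - L(h',z)| \le \beta$ for all $z\in\sZ$.
\end{definition}

Likewise, we call a family of functions $(f_S)_{S\in\sZ^m}$ on $\sZ$
\emph{$\beta$-stable} if $|f_S(z) - f_{S'}(z)| \le \beta$ for all $z$
and all neighbors $S, S'$.

Let $S = (z_i^S)_i$ and $T = (z_i^T)_i$ be drawn from $\sD^m$ and
$\bsigma$ uniformly from $\{\pm1\}^m$, all independently. Let
$S_{T,\bsigma}$ be the sample whose $i$th point is $z_i^S$ if
$\sigma_i = 1$ and $z_i^T$ if $\sigma_i = -1$.

\begin{definition}[Rademacher complexity]
  The family $\cG$ of loss classes associated with $\cH$ has
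  \emph{Rademacher complexity}
  \[
  \R^\diamond_m(\cG) = \E_{S,T,\bsigma}\bigg[
  \sup_{h\in\sH_{S_{T,\bsigma}}}
  \frac1m\sum_{i=1}^m \sigma_i L(h,z_i^T)\bigg].
  \]
\end{definition}

\begin{definition}[CV-stability, diameter]
  Let $S^{i,z'}$ be the sample $S$ with $z_i$ replaced by $z'$, and set
  \begin{align*}
  \h\chi(S) &= \frac1m\sum_{i=1}^m \E_{z'\sim\sD}\bigg[
  \sup_{h\in\sH_S,\, h'\in\sH_{S^{i,z'}}}
  \big[L(h',z_i) - L(h,z_i)\big]\bigg],\\
  \h\Delta(S) &= \frac1m\sum_{i=1}^m \,
  \sup_{h,h'\in\sH_S}\big[L(h',z_i) - L(h,z_i)\big].
  \end{align*}
  Let $\bar\chi,\chi,\maxdiam \ge 0$. The family $\cH$ has
  \emph{average CV-stability} $\bar\chi$ if
  $\E_S[\h\chi(S)] \le \bar\chi$, and \emph{CV-stability} $\chi$ if
  $\h\chi(S) \le \chi$ for all $S$. It has \emph{max-diameter}
  $\maxdiam$ if, for all $S$, each of the $m$ suprema in $\h\Delta(S)$
  is at most $\maxdiam$.
\end{definition}

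We call $\h\Delta(S)$ the \emph{empirical diameter}. Our analysis uses
the upper and lower \emph{envelopes}
\[
f^+_S(z) = \sup_{h\in\sH_S} L(h,z), \qquad
f^-_S(z) = \inf_{h\in\sH_S} L(h,z).
\]
The first lemma below lists their properties. The second is the usual
symmetrization argument. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}
\label{lem:envelope}
If $\cH$ is $\beta$-stable, then so is $(f^+_S)_S$, and for every $S$,
\begin{align}
\Psi(S) &\le R(f_S^+) - \h R_S(f_S^-)
 = R(f_S^+) - \h R_S(f_S^+) + \h\Delta(S), \label{eq:envelope}\\
\h\Delta(S) &\le \h\chi(S) + \beta. \label{eq:diam}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:sym}
Let $(\sF_S)_{S\in\sZ^m}$ be non-empty sets of functions from $\sZ$ to
$[0,1]$, and let $\phi\colon\Rset\to\Rset$ be convex and
non-decreasing. Then
\[
\E_S\,\phi\Big(\sup_{g\in\sF_S}\big[R(g) - \h R_S(g)\big]\Big)
\le \E_{S,T,\bsigma}\phi\bigg(\sup_{g\in\sF_{S_{T,\bsigma}}}
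\frac1m\sum_{i=1}^m\sigma_i\big[g(z_i^T) - g(z_i^S)\big]\bigg).
\]
\end{lemma}

\section{General bound for stable functions}
\label{sec:general}

We begin with a single data-dependent function, which need not be the
loss of any hypothesis.

\begin{theorem}
\label{th:function}
Let $(f_S)_{S\in\sZ^m}$ be a $\beta$-stable family of functions from
$\sZ$ to $[0,1]$, and let $\delta\in(0,1)$. With probability at least
$1-\delta$ over $S\sim\sD^m$,
\[
R(f_S) \le \h R_S(f_S) + 4\beta\log\tfrac4\delta
+ \sqrt{\tfrac2m\log\tfrac4\delta}.
\]
\end{theorem}

The full proof is in Appendix~\ref{app:function}. Symmetrization
reduces the theorem to the inequality
\[
\E_\bsigma\big[e^{\bsigma\cdot u(\bsigma)}\big] \le 4(\cosh\lambda)^m
\]
for a slowly varying map $u\colon\{\pm1\}^m\to[-\lambda,\lambda]^m$.
Up to the factor $4$, this is the familiar bound for constant $u$. We
attach to each $\bsigma$ a tensor product of $m$ vectors in the plane,
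whose first coordinate has square $2^{-m}e^{\bsigma\cdot u(\bsigma)}$.
For $u = 0$, these tensors form the Walsh--Hadamard basis, and for any
constant $u$ they remain orthogonal. When $u$ varies, each position
where two sign vectors disagree contributes a small factor to the
inner product of their tensors.

\section{Learning bounds for stable hypothesis sets}
\label{sec:hss}

Applying Theorem~\ref{th:function} to the upper envelope gives a
guarantee for the whole hypothesis set.

\begin{theorem}
\label{th:main}
Let $\cH$ be $\beta$-stable and let $\delta\in(0,1)$. With probability
at least $1-\delta$ over $S\sim\sD^m$, every $h\in\sH_S$ satisfies
\[
R(h) \le \h R_S(h) + \h\Delta(S) + 4\beta\log\tfrac4\delta
+ \sqrt{\tfrac2m\log\tfrac4\delta}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:envelope}, Theorem~\ref{th:function} applies to
$(f_S^+)_S$. Insert its conclusion into \eqref{eq:envelope}.
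\end{proof}

We can now state the result that we set out to prove.

\begin{theorem}[{\citealp[Theorem~2]{Foster2019}}]
\label{th:hss}
Let $\cH$ be $\beta$-stable, with average CV-stability $\bar\chi$,
CV-stability $\chi$ and max-diameter $\maxdiam$, and let
$\delta\in(0,1)$. With probability at least $1-\delta$ over
$S\sim\sD^m$, every $h\in\sH_S$ satisfies
$R(h) \le \h R_S(h) + \min\{B_1,B_2,B_3\}$, where
\begin{align}
B_1 &= \min\big\{2\R^\diamond_m(\cG),\bar\chi\big\}
 + (1+2\beta m)\sqrt{\tfrac1{2m}\log\tfrac1\delta}, \label{eq:B1}\\
B_2 &= \sqrt e\,\chi
 + 4\sqrt{\big(\tfrac1m+2\beta\big)\log\tfrac6\delta}, \label{eq:B2}\\
B_3 &= 48(3\beta+\maxdiam)\log(m)\log\tfrac{5m^3}\delta
 + \sqrt{\tfrac4m\log\tfrac4\delta}. \label{eq:B3}
\end{align}
\end{theorem}

Appendix~\ref{app:hss} contains the proof. Bound~\eqref{eq:B1} comes
from McDiarmid's inequality and the two lemmas of
Section~\ref{sec:definitions}. Bounds~\eqref{eq:B2} and~\eqref{eq:B3}
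are weakenings of Theorem~\ref{th:main} whenever they are below $1$.
Compared with \eqref{eq:B2}, Theorem~\ref{th:main} is linear in
$\beta$ instead of $\sqrt\beta$. Compared with \eqref{eq:B3}, it has
no factor $\log m$, and the diameter enters with coefficient one,
averaged over the observed sample.

\section{Applications}
\label{sec:applications}

\subsection{Uniformly stable algorithms}

Suppose an algorithm returns $h_S$, and $f_S = L(h_S,\cdot)$ is
$\beta$-stable. Applying Theorem~\ref{th:function} to $f_S$ and to
$1-f_S$ shows that, with probability at least $1-\delta$,
\[
\big|R(h_S) - \h R_S(h_S)\big|
\le 4\beta\log\tfrac8\delta + \sqrt{\tfrac2m\log\tfrac8\delta}.
\]
This rate is due to \citet{NguyenCungNguyen2026a}, whose Corollary~1
gives
$33e\beta\log\frac{e^2}\delta + e\sqrt{\frac2m\log\frac{e^2}\delta}$.
Matching lower bounds appear in \citet{NguyenCungNguyen2026b}.

\subsection{Mixtures of stable optimizers}

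As in Section~5.2 of \citet{Foster2019}, let $K$ algorithms return
vectors $w_1^S,\ldots,w_K^S$ of norm at most $D$, each moving by at
most $\eta$ between neighboring samples, and let $L(w,z)$ be
$\mu$-Lipschitz in $w$. Let $\sH_S$ consist of the convex combinations
$\sum_j\alpha_jw_j^S$ with $\|\alpha-\alpha_0\|_1\le r$, for a fixed
probability vector $\alpha_0$. Keeping $\alpha$ fixed shows that this
family is $\mu\eta$-stable, and the triangle inequality gives
$\h\Delta(S)\le2\mu rD$. For $r = 1/(2\mu D\sqrt m)$,
Theorem~\ref{th:main} gives, with probability at least $1-\delta$,
\[
\Psi(S) \le \tfrac1{\sqrt m} + 4\mu\eta\log\tfrac4\delta
+ \sqrt{\tfrac2m\log\tfrac4\delta}.
\]
The rate $1/\sqrt m$ thus holds for $\eta = O(1/\sqrt m)$, whereas
\eqref{eq:B2} gives it only for $\eta = O(1/m)$.

\section{Conclusion}

The three hypothesis set stability bounds of \citet{Foster2019} rest
on two short arguments. McDiarmid's inequality gives the first. An
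almost orthogonality estimate, applied to the upper envelope of the
losses, gives the other two in a stronger form. We have not tried to
optimize the constants in that estimate.

\newpage
\appendix

\section{Proofs of Lemmas~\ref{lem:envelope} and~\ref{lem:sym}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $S, S'$ be neighbors. Any $h\in\sH_S$ and its counterpart
$h'\in\sH_{S'}$ satisfy
$L(h,z) \le L(h',z)+\beta \le f^+_{S'}(z)+\beta$. Hence
$f_S^+ \le f_{S'}^+ + \beta$, and stability follows by exchanging $S$
and $S'$. Next, the definitions can be rewritten as
\begin{equation}
\label{eq:identities}
\h\Delta(S) = \h R_S(f_S^+) - \h R_S(f_S^-), \qquad
\h\chi(S) = \frac1m\sum_{i=1}^m\E_{z'}\big[f^+_{S^{i,z'}}(z_i)\big]
- \h R_S(f_S^-).
\end{equation}
Now \eqref{eq:envelope} holds because
$f_S^- \le L(h,\cdot) \le f_S^+$ for all $h\in\sH_S$, and
\eqref{eq:diam} holds because
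$f_S^+(z_i) \le f^+_{S^{i,z'}}(z_i)+\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Since $R(g) = \E_T[\h R_T(g)]$, the monotonicity of $\phi$ and
Jensen's inequality bound the left-hand side by
\[
\E_{S,T}\phi\bigg(\sup_{g\in\sF_S}
\frac1m\sum_{i=1}^m\big[g(z_i^T)-g(z_i^S)\big]\bigg).
\]
Fix $\bsigma$ and exchange $z_i^S$ with $z_i^T$ wherever
$\sigma_i=-1$. This preserves the law of $(S,T)$, turns $S$ into
$S_{T,\bsigma}$, and multiplies the $i$th summand by $\sigma_i$.
Averaging over $\bsigma$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{th:function}}
\label{app:function}

We write $d(\bsigma,\btau)$ for the number of positions in which
$\bsigma$ and $\btau$ differ.

\begin{lemma}
\label{lem:cube}
Let $u\colon\{\pm1\}^m\to[-\lambda,\lambda]^m$ satisfy
$\|u(\bsigma)-u(\btau)\|_\infty \le \frac{d(\bsigma,\btau)}{2m}$ for
all $\bsigma,\btau$. Then
\[
\E_\bsigma\big[e^{\bsigma\cdot u(\bsigma)}\big] \le 4(\cosh\lambda)^m.
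\]
\end{lemma}

\begin{proof}
For $s\in\{\pm1\}$ and $t\in\Rset$, let
$v(s,t) = \frac1{\sqrt2}\big(e^{st/2},\, se^{-st/2}\big)\in\Rset^2$, so
that
\begin{equation}
\label{eq:plane}
v(s,t)\cdot v(s,t') = \cosh\frac{t+t'}2, \qquad
v(s,t)\cdot v(-s,t') = s\sinh\frac{t-t'}2.
\end{equation}
Let $V$ be the $2^m\times2^m$ matrix with columns
$V_\bsigma = \bigotimes_{i=1}^m v(\sigma_i,u_i(\bsigma))$. The first
entry of $V_\bsigma$ is $2^{-m/2}e^{\bsigma\cdot u(\bsigma)/2}$, so the
expectation in the lemma is the squared norm of the first row of $V$.
This is at most the squared operator norm of $V$, which is the largest
eigenvalue of $V^\top V$. An eigenvalue is at most the largest
absolute row sum, and therefore
\begin{equation}
\label{eq:gram}
\E_\bsigma\big[e^{\bsigma\cdot u(\bsigma)}\big]
\le \max_\bsigma\sum_\btau|V_\bsigma\cdot V_\btau|.
\end{equation}
Let $d(\bsigma,\btau)=k$. The inner product of two tensor products is
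the product of the inner products of their factors. By
\eqref{eq:plane} and the convexity of $\sinh$ on $[0,\infty)$,
\[
|V_\bsigma\cdot V_\btau|
\le (\cosh\lambda)^{m-k}\Big(\sinh\frac k{4m}\Big)^k
\le (\cosh\lambda)^m\Big(\frac km\sinh\frac14\Big)^k,
\]
with $0^0=1$. There are $\binom mk$ vectors $\btau$ at distance $k$
from $\bsigma$, and $\binom mk(\frac km)^k \le \frac{k^k}{k!} \le e^k$.
Since $e\sinh\frac14 < 0.69 < \frac34$, the right-hand side of
\eqref{eq:gram} is at most
$(\cosh\lambda)^m\sum_{k\ge0}(\frac34)^k = 4(\cosh\lambda)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:function}]
Let $a=\log\frac4\delta$, and define $\lambda>0$ by
$\frac1\lambda = 4m\beta+\sqrt{\frac m{2a}}$. For fixed $S$ and $T$,
set
\[
u_i(\bsigma) = \lambda\big[f_{S_{T,\bsigma}}(z_i^T)
- f_{S_{T,\bsigma}}(z_i^S)\big] \in [-\lambda,\lambda].
\]
The samples $S_{T,\bsigma}$ and $S_{T,\btau}$ differ in at most
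$d(\bsigma,\btau)$ positions. Changing these one at a time gives
$\|u(\bsigma)-u(\btau)\|_\infty \le 2\lambda\beta\,d(\bsigma,\btau)
\le \frac{d(\bsigma,\btau)}{2m}$. Apply Lemma~\ref{lem:sym} with
$\sF_S=\{f_S\}$ and $\phi(x)=e^{\lambda mx}$, and then
Lemma~\ref{lem:cube}:
\[
\E_S\Big[e^{\lambda m(R(f_S)-\h R_S(f_S))}\Big]
\le \E_{S,T}\E_\bsigma\big[e^{\bsigma\cdot u(\bsigma)}\big]
\le 4(\cosh\lambda)^m \le 4e^{m\lambda^2/2}.
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
R(f_S)-\h R_S(f_S) \le \frac\lambda2+\frac a{\lambda m}
\le \sqrt{\frac a{2m}} + 4\beta a + \sqrt{\frac a{2m}}
= 4\beta a+\sqrt{\frac{2a}m}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:hss}}
\label{app:hss}

The numbers $B_1,B_2,B_3$ do not depend on the sample. It is therefore
enough to show, for each $j$ separately, that $\Psi(S)\le B_j$ with
probability at least $1-\delta$; no union bound is needed. We again
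write $a=\log\frac4\delta$, and note that $a>1$.

\subsection{Proof of bound~\eqref{eq:B1}}

\begin{proof}
Let $S,S'$ be neighbors. Any $h\in\sH_S$ and its counterpart
$h'\in\sH_{S'}$ satisfy
\[
R(h)-\h R_S(h) \le R(h')-\h R_S(h')+2\beta
\le \Psi(S')+\tfrac1m+2\beta.
\]
Thus $\Psi$ changes by at most $c=\frac1m+2\beta$ between neighbors.
For any function of $m$ independent variables with this property,
McDiarmid's inequality \citep{McDiarmid1989} gives
$\Psi(S) \le \E[\Psi(S)] + c\sqrt{\frac m2\log\frac1\delta}$ with
probability at least $1-\delta$. The last term equals the last term of
$B_1$, so it remains to bound $\E[\Psi(S)]$.

Apply Lemma~\ref{lem:sym} to the loss classes with $\phi(x)=x$, and
split the supremum:
\[
\E[\Psi(S)] \le
\E\bigg[\sup_{h\in\sH_{S_{T,\bsigma}}}
\frac1m\sum_{i=1}^m\sigma_iL(h,z_i^T)\bigg]
+ \E\bigg[\sup_{h\in\sH_{S_{T,\bsigma}}}
\frac1m\sum_{i=1}^m(-\sigma_i)L(h,z_i^S)\bigg]
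= 2\R^\diamond_m(\cG).
\]
The two expectations are equal because the substitution
$(S,T,\bsigma)\mapsto(T,S,-\bsigma)$ preserves the joint law and
leaves $S_{T,\bsigma}$ unchanged.

Finally, exchanging $z_i$ with an independent point $z'\sim\sD$ gives
$\E[R(f_S^+)] = \E[f_S^+(z')] = \E[f^+_{S^{i,z'}}(z_i)]$ for each $i$.
Hence, by \eqref{eq:envelope} and \eqref{eq:identities},
$\E[\Psi(S)] \le \E[\h\chi(S)] \le \bar\chi$.
\end{proof}

\subsection{Proof of bound~\eqref{eq:B2}}

\begin{proof}
Let $b=\sqrt{(\frac1m+2\beta)\log\frac6\delta}$. If $b>\frac14$, then
$B_2>1\ge\Psi(S)$. Otherwise, we use $\beta\le\beta a\le b^2/2$ and
$a/m\le b^2$. By Theorem~\ref{th:main} and \eqref{eq:diam}, with
probability at least $1-\delta$,
\[
\Psi(S) \le \chi+\beta+4\beta a+\sqrt{\tfrac{2a}m}
\le \chi+\tfrac52b^2+\sqrt2\,b \le \chi+4b \le B_2. \qedhere
\]
\end{proof}

\subsection{Proof of bound~\eqref{eq:B3}}

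\begin{proof}
If $m=1$, then $B_3=2\sqrt a>1\ge\Psi(S)$. If $m\ge2$, then
$2a\le48\log(m)\log\frac{5m^3}\delta$. By Theorem~\ref{th:main} and
$\h\Delta(S)\le\maxdiam$, with probability at least $1-\delta$,
\[
\Psi(S) \le \maxdiam+4\beta a+\sqrt{\tfrac{2a}m}
\le 2a(3\beta+\maxdiam)+\sqrt{\tfrac{4a}m} \le B_3. \qedhere
\]
\end{proof}

\end{document}
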